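# A SHORT PROOF OF THE ERROR BOUND FOR NATURAL THRESHOLDING METHODS FOR TENSOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deng and Huang proposed two natural thresholding methods, NT and NTP, for sparse least squares solutions of tensor equations. We derive their error bounds from a single identity for the residual of the hard thresholding step. The proof covers both methods, both parities of the tensor order and every positive stepsize, and it uses no thresholding inequality or orthogonal projection lemma. The assumptions are those of the original proof: a restricted isometry property with $\delta_{2k}<1$, a sparse power Lipschitz condition, a concave regularized objective and a sparse initial point. The constants obtained are no larger than those given by the original argument, and both linear convergence results follow. One constant in the published NT theorem has a sign misprint. We prove the theorem even with that constant when $\delta_{2k}\le 1/2$, which includes every case in which it asserts a contraction, and we show that it can fail otherwise.

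**Key words:** *tensor equations, sparse least squares problem, natural thresholding, restricted isometry property, linear convergence*

**Mathematics Subject Classification:** *65K10, 15A06, 15A69*

## 1 Introduction

Thresholding methods are a standard tool for minimizing $\|Ax-b\|^2$ over vectors with at most $k$ nonzero entries. The optimal $k$-thresholding method of Zhao [8] selects the entries to keep by looking at the residual. The natural thresholding methods of Zhao and Luo [10] make a similar selection at much lower cost. Deng and Huang [5] extended the latter methods to the problem

$$\min\ \tfrac12\|\mathscr A x^{m-1}-b\|^2\quad\text{s.t.}\quad \|x\|_0\le k, \tag{1.1}$$

where $\mathscr A$ is an $m$-th order $l\times n\times\cdots\times n$ tensor and $b\in\mathbb R^l$. Their main result [5, Theorem 4.6] is an error bound for Algorithm NT. From it they derive a bound for Algorithm NTP [5, Theorem 4.12] and the linear convergence of both methods [5, Corollaries 4.7 and 4.13].

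The analyses in [5, 10] first bound the distance from the hard thresholded point to the solution, using a thresholding inequality from [9] and estimates on index subsets. They convert this distance into a residual, and then convert the residual into the error of the next iterate. A separate projection lemma handles NTP, and in [5] odd orders need a further lemma. The stochastic method in [7] is analyzed by the same passage from distance to residual. The first stage can be shortened by Foucart's argument [6] or by [4, Lemma A.1], but this leaves the other stages in place.

In this paper, we compute the residual of the hard thresholded point directly. It is the sum of a term controlled by the current error and the image of the perturbation under a rank-one modification of the identity matrix; see (4.5). Both error bounds can be read off from this formula. The two contributions of the perturbation partly cancel in it, so a sum in the earlier constants becomes a maximum.

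Several ingredients are not new. Expanding the nearest-point inequality is Foucart's idea [6], and Blumensath [1] treats thresholding as a projection onto a general model set. The residual comparison in Lemma 3.2(ii) is due to Zhao and Luo [10, Remark 2.4]. The principle that any sparse update with a smaller residual inherits a recovery guarantee appears in [2]. The contribution here is the identity (4.5), which we have not seen elsewhere, and the proof built on it. No result of these papers is assumed below.

The statement of [5, Theorem 4.6] needs two corrections.

- Its proof uses that the initial point is $k$-sparse. The statement is false without this hypothesis (Example 5.1).
- The term $2/\sqrt{1-\delta_{2k}}$ obtained in [5, (4.9)] is later copied as $2/\sqrt{1+\delta_{2k}}$. With this misprint the statement is false for some $\delta_{2k}$ near $1$ (Example 5.2).

For a $k$-sparse initial point, we prove the corrected bound for all $\delta_{2k}<1$ and the printed bound for $\delta_{2k}\le1/2$. We also obtain [5, Theorem 4.12] and both convergence corollaries with their printed constants.

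Section 2 fixes notation, and Section 3 recalls the algorithms. Section 4 contains the proof and its consequences. Section 5 gives the two examples, and Section 6 concludes.

## 2 Preliminaries

Let $m\ge2$ and $l,k\le n$ be positive integers, and let $[n]:=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the entrywise product, and $e$ for the vector of ones. A vector is $k$-sparse if it has at most $k$ nonzero entries. For $x\in\mathbb R^n$, the power $x^{[m-1]}$ and the positive part $x_+$ are taken entrywise. The vector $x_T$ agrees with $x$ on $T\subseteq[n]$ and vanishes elsewhere. For $\mathscr A=(a_{i_1\cdots i_m})$,

$$(\mathscr Ax^{m-1})_i:=\sum_{i_2,\dots,i_m\in[n]}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[l].$$

**Definition 2.1.** The majorization matrix of $\mathscr A$ is $M:=(a_{ij\cdots j})\in\mathbb R^{l\times n}$. The remaining part of the tensor map is

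$$h(x):=\mathscr Ax^{m-1}-Mx^{[m-1]}.$$

**Definition 2.2** ([3])**.** The restricted isometry constant $\delta_j$ of $M$ is the least $\delta\ge0$ such that

$$(1-\delta)\|z\|^2\le\|Mz\|^2\le(1+\delta)\|z\|^2\quad\text{for all $j$-sparse }z.$$

Thus every principal submatrix of $M^\top M$ of order at most $j$ has its eigenvalues in $[1-\delta_j,1+\delta_j]$.

To treat both parities of $m$ together, we use the set

$$C:=\{x^{[m-1]}:\|x\|_0\le k\}.$$

It consists of all $k$-sparse vectors if $m$ is even, and of the nonnegative ones if $m$ is odd.

## 3 Algorithm Description

We recall the two methods of [5], omitting the stopping rule.

**Algorithm 3.1.** Choose $\lambda>0$ and $x^{(0)}\in\mathbb R^n$, and let $y^{(0)}:=(x^{(0)})^{[m-1]}$. For $p=0,1,\dots$, perform the following steps.

**Step 1:** Set

$$\bar b_p:=b-h(x^{(p)}),\qquad q:=y^{(p)}+\lambda M^\top(\bar b_p-My^{(p)}).$$

Let $u:=q$ if $m$ is even, and $u:=q_+$ if $m$ is odd. Define

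$$g(w):=\tfrac12\|M(u\otimes w)-\bar b_p\|^2+\alpha\sum_{i=1}^n u_i^2\left(w_i+\tfrac12\right)\left(\tfrac32-w_i\right),$$

where $\alpha$ is chosen so that $g$ is concave (any $\alpha\ge\|M\|^2/2$ will do). Let $w^-\in\{0,1\}^n$ mark $k$ entries of $u$ of largest magnitude. Let $w^+\in\{0,1\}^n$ mark $k$ smallest entries of $\nabla g(w^-)$.

**Step 2:** In Algorithm NT, set $y^{(p+1)}:=u\otimes w^+$. In Algorithm NTP, let $y^{(p+1)}$ minimize $\|Mz-\bar b_p\|$ over the vectors $z\in C$ with $\operatorname{supp}(z)\subseteq\operatorname{supp}(u\otimes w^+)$.

**Step 3:** Set $x^{(p+1)}:=(y^{(p+1)})^{[1/(m-1)]}$.

Here $\nabla g$ is the actual gradient, as the proof in [5] requires. In the formula displayed for it in [5, Section 3], $e-w$ should read $e/2-w$.

Only the following two properties of the algorithms will be used.

**Lemma 3.2.** *Let $v:=u\otimes w^-$. For both algorithms,*

(i) *$v$ is a point of $C$ nearest to $q$;*

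(ii) *$y^{(p+1)}\in C$ and $\|My^{(p+1)}-\bar b_p\|\le\|Mv-\bar b_p\|$.*

*Proof.* (i) Let $|T|=k$. Among the points of $C$ supported in $T$, the nearest to $q$ is $u_T$, at squared distance $\|q\|^2-\|u_T\|^2$. This quantity is least when $u_T=v$.

(ii) Concavity and the choice of $w^+$ give

$$g(w^+)\le g(w^-)+\nabla g(w^-)^\top(w^+-w^-)\le g(w^-).$$

The sum in $g$ equals $\frac34\|u\|^2$ at every binary vector, so (ii) holds for $u\otimes w^+\in C$. The minimization in NTP includes this vector among its candidates. □

## 4 Convergence Analysis

We work under the following assumption from [5]. There $x^*$ is an optimal solution of (1.1), but only its sparsity is needed.

**Assumption 4.1.** The vector $x^*$ is $k$-sparse, and there is $c\ge0$ such that

$$\|h(x)-h(x^*)\|\le c\,\|x^{[m-1]}-(x^*)^{[m-1]}\|\quad\text{for all $k$-sparse }x.$$

Throughout this section,

$$y^*:=(x^*)^{[m-1]},\qquad r:=b-\mathscr A(x^*)^{m-1},\qquad \delta:=\delta_{2k},$$

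$$\kappa:=\sqrt{\frac{1+\delta}{1-\delta}},\qquad \rho:=|1-\lambda|+\lambda\delta_{3k},\qquad \mu:=\min\{1+\delta,\|M\|^2\}.$$

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, $\delta<1$, $\lambda>0$, and $x^{(0)}$ is $k$-sparse. Put*

$$\gamma_2:=\frac{2\max\{1,\lambda\mu\}}{\sqrt{1-\delta}},\qquad \gamma_1:=2\kappa\rho+c\gamma_2.$$

*Then the iterates of Algorithm NT and of Algorithm NTP satisfy*

$$\|y^{(p+1)}-y^*\|\le\gamma_1\|y^{(p)}-y^*\|+\gamma_2\|r\|,\qquad p\ge0, \tag{4.1}$$

*and hence*

$$\|y^{(p)}-y^*\|\le\gamma_1^p\|y^{(0)}-y^*\|+\Big(\sum_{i=0}^{p-1}\gamma_1^i\gamma_2\Big)\|r\|,\qquad p\ge1. \tag{4.2}$$

*Proof.* Fix $p$, and let

$$s:=y^{(p)}-y^*,\qquad \nu:=\bar b_p-My^*=r+h(x^*)-h(x^{(p)}),\qquad B:=I-\lambda M^\top M.$$

By Step 1 and Assumption 4.1,

$$q-y^*=Bs+\lambda M^\top\nu,\qquad \|\nu\|\le c\|s\|+\|r\|. \tag{4.3}$$

We claim that

$$\|Mv-\bar b_p\|\le2\rho\sqrt{1+\delta}\,\|s\|+\max\{1,2\lambda\mu-1\}\|\nu\|. \tag{4.4}$$

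If $v=y^*$, the left side is $\|\nu\|$ and the claim holds. Otherwise, write $v-y^*=t\xi$ with $t>0$ and $\|\xi\|=1$, and put $d:=M\xi$. Since $y^*\in C$, Lemma 3.2(i) gives $\|t\xi-(q-y^*)\|\le\|q-y^*\|$, that is, $t\le2\xi^\top(q-y^*)$. Hence $t=\theta\,\xi^\top(q-y^*)$ for some $\theta\in(0,2]$. Substituting (4.3), we obtain the identity

$$Mv-\bar b_p=td-\nu=\theta\,(\xi^\top Bs)\,d-(I-\theta\lambda\,dd^\top)\,\nu. \tag{4.5}$$

The vector $\xi$ is $2k$-sparse, so $\|d\|^2\le\mu\le1+\delta$. The eigenvalues of $I-\theta\lambda dd^\top$ therefore lie in $[1-2\lambda\mu,1]$. Moreover, $\xi$ and $s$ are supported in a common set of at most $3k$ indices. The corresponding principal submatrix of $B$ has norm at most $\rho$, so $|\xi^\top Bs|\le\rho\|s\|$. Taking norms in (4.5) proves (4.4).

Since $y^{(p+1)}-y^*$ is $2k$-sparse, Lemma 3.2(ii) and (4.4) yield

$$\begin{aligned}\sqrt{1-\delta}\,\|y^{(p+1)}-y^*\|&\le\|My^{(p+1)}-\bar b_p+\nu\|\le\|Mv-\bar b_p\|+\|\nu\|\\&\le2\rho\sqrt{1+\delta}\,\|s\|+2\max\{1,\lambda\mu\}\|\nu\|.\end{aligned}$$

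With the bound on $\|\nu\|$ in (4.3), this is (4.1). Induction gives (4.2). □

It remains to compare constants. For $\lambda\in(0.5,1]$, we have $\rho=\lambda\delta_{3k}+1-\lambda$. The constants printed in [5, Theorem 4.6], their corrected versions, and the constants of [5, Theorem 4.12] are, respectively,

$$\begin{aligned}
c_2&=2\lambda\kappa\|M\|+\frac{2}{\sqrt{1+\delta}},& c_1&=2\kappa\rho+c\,c_2,\\
\hat c_2&=2\lambda\kappa\|M\|+\frac{2}{\sqrt{1-\delta}},& \hat c_1&=2\kappa\rho+c\,\hat c_2,\\
\tilde c_2&=2\lambda\kappa^2\|M\|+\frac{4}{\sqrt{1-\delta}},& \tilde c_1&=2\kappa^2\rho+c\,\tilde c_2.
\end{aligned}$$

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $\lambda\in(0.5,1]$. For $i=1,2$,*

(i) *$\gamma_i\le\hat c_i\le\tilde c_i$;*

(ii) *$\gamma_i\le c_i$ if $\delta\le1/2$, and in particular if $c_1<1$.*

*In each case, (4.2) holds for both algorithms with the larger constants in place of $\gamma_1,\gamma_2$.*

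*Proof.* Since $\kappa\ge1$, it suffices to treat $i=2$. Put $\beta:=\lambda\sqrt{1+\delta}\,\|M\|$, so that $\lambda\mu\le\beta$. Then

$$\gamma_2\le\frac{2\max\{1,\beta\}}{\sqrt{1-\delta}},\qquad \hat c_2=\frac{2(\beta+1)}{\sqrt{1-\delta}},\qquad c_2=\frac{2(\beta+1/\kappa)}{\sqrt{1-\delta}}.$$

This proves (i) and reduces (ii) to $\beta+1/\kappa\ge1$. From $\|M\|\ge\sqrt{1-\delta}$ and $\lambda>1/2$, we get $\beta+1/\kappa\ge(3+\delta)/(2\kappa)$. The last quantity is at least $1$ exactly when $\delta^3+5\delta^2+7\delta\le5$, which holds for $\delta\le1/2$. Finally, $c_1\ge2\rho\ge2\delta$, so $c_1<1$ forces $\delta<1/2$. □

**Corollary 4.4.** *Under the assumptions of Theorem 4.2, let $r=0$, $\lambda\in(0.5,1]$ and $\Delta:=\delta_{3k}<1$. Suppose that one of the following holds:*

$$2(1+\Delta)\rho+c\big(2\lambda(1+\Delta)\|M\|+2\big)<\sqrt{1-\Delta^2}, \tag{4.6}$$

$$2(1+\Delta)\rho+c\big(2\lambda(1+\Delta)\|M\|+4\sqrt{1-\Delta}\big)<1-\Delta^2. \tag{4.7}$$

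*Then $\gamma_1<1$, and for both algorithms $(x^{(p)})^{[m-1]}$ converges linearly to $(x^*)^{[m-1]}$.*

*Proof.* Condition (4.7) forces $\Delta\le\rho<1/2$. Then $4\sqrt{1-\Delta}>2$, so (4.7) implies (4.6). Next, $\delta\le\Delta$ gives $\kappa\le(1+\Delta)/\sqrt{1-\Delta^2}$. Thus $\sqrt{1-\Delta^2}\,c_1$ is at most the left side of (4.6), and $c_1<1$. Now apply Corollary 4.3(ii) and (4.1). □

**Remark 4.5.** Conditions (4.6) and (4.7) are rearrangements of [5, (4.15)] and [5, (4.30)]. Hence Corollary 4.4 contains Corollaries 4.7 and 4.13 of [5] for $k$-sparse initial points. It also shows that NTP converges under the condition given there for NT. For $c=0$ and $\lambda=1$, this admits $\delta_{3k}\le0.34$, compared with about $0.28$ in [5, Remark 4.14]. In the matrix case $m=2$ with $\lambda=1$, Zhao and Luo [10] obtain larger thresholds from sharper estimates. We do not recover those.

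**Remark 4.6.** The point $x^{(1)}$ is $k$-sparse whatever $x^{(0)}$ is. For an arbitrary initial point, (4.1) therefore holds for all $p\ge1$, and the convergence in Corollary 4.4 is global.

## 5 Examples

The following examples justify the two corrections stated in Section 1. They play no part in the proofs above. In both, $\lambda=1$ and $r=0$, so $x^*$ is an optimal solution of (1.1).

**Example 5.1** (a dense initial point)**.** Let $m=2$, $k=1$, $l=n=100$ and $b=x^*=0$. Let $M$ be the positive definite square root of $0.9I+0.1ee^\top$. Then $h=0$, $\delta_2=0.1$ and $\delta_3=0.2$. Any $c>0$ is admissible, and $c_1\le\hat c_1<0.45$ when $c$ is small.

Starting from $x^{(0)}=e$, we have $u=-9.9e$. Algorithm NT keeps one entry of $u$, so

$$\|y^{(1)}-y^*\|=9.9>4.5>\hat c_1\|y^{(0)}-y^*\|.$$

**Example 5.2** (the printed constant)**.** Let $m=4$, $k=2$, $l=n=6$, and put

$$\varepsilon:=10^{-2},\qquad \tau:=1+\varepsilon^2,\qquad K:=\frac1{\varepsilon\tau},\qquad x^*:=(1,1,0,0,0,0)^\top,\qquad b:=\varepsilon x^*.$$

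Let the nonzero entries of $\mathscr A$ be $a_{iiii}=\varepsilon$ for $i\in[6]$, together with $a_{i112}=K$ and $a_{i122}=-K$ for $i=1,2$. Then

$$M=\varepsilon I,\qquad \delta_4=\delta_6=1-\varepsilon^2,\qquad h(x)=Kx_1x_2(x_1-x_2)\,x^*.$$

Since $h(x^*)=0$ and $|x_1x_2|\le x_1^2+x_1x_2+x_2^2$, we have

$$\|h(x)-h(x^*)\|\le\sqrt2K|x_1^3-x_2^3|\le2K\|x^{[3]}-y^*\|.$$

Thus Assumption 4.1 holds with $c=2K$.

Take $x^{(0)}=(\tau,1,0,0,0,0)^\top$ and $\alpha=3\varepsilon^2/4$, which makes $g$ concave. Then $\bar b_0=0$ and $u=(1-\varepsilon^2)y^{(0)}$. The $i$-th entry of $\nabla g(w^-)$ is $(\varepsilon^2-\alpha)u_i^2$, which is positive for $i=1,2$ and zero otherwise. Hence $y^{(1)}=0$.

On the other hand, $\kappa<\sqrt2/\varepsilon$, $\rho<1$, $c_2<5$ and $c<2/\varepsilon$, so $c_1<13/\varepsilon$. Also, $\|y^{(0)}-y^*\|=\tau^3-1<3.1\varepsilon^2$. Therefore

$$c_1\|y^{(0)}-y^*\|<0.41<\sqrt2=\|y^{(1)}-y^*\|.$$

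## 6 Concluding Remarks

Under the assumptions of Theorem 4.2, the error bounds for NT and NTP both follow from the identity (4.5). The algorithms enter only through Lemma 3.2. The same bound therefore holds for any update in $C$ whose linearized residual is at most that of the hard thresholded point, such as optimal $k$-thresholding [8] or natural thresholding with several inner iterations [10]. Assumption 4.1 is used only once, to bound $\|\nu\|$ in (4.3). Any attempt to weaken it, as proposed in [5], can concentrate on that inequality.
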